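\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\diag}{diag}
\newcommand{\wt}{\widetilde}
\newcommand{\one}{\mathbf{1}}
\newcommand{\ii}{\mathbf{i}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\CR}{\mathcal{C}}
\newcommand{\LL}{\mathcal{L}}

\begin{document}

\title{Relative perturbations of Quasi-Birth-and-Death processes: a
flow-weighted bound depending only on the number of phases}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Quasi-Birth-and-Death (QBD) processes with an irreducible phase
process on $n$ states. We prove that an entrywise relative perturbation of
size $\varepsilon$ which preserves stochasticity changes the first passage
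matrix $G$ by at most $100n^2(n+1)^2\varepsilon$, when each row of $G$ is
weighted by the stationary frequency of upward moves into its phase. The bound
does not depend on the drift, on the mixing time of the phases, or on the
roots near the unit circle. Without weights no such bound exists, even for
$n=2$. The result extends to M/G/1-type chains with bounded jumps and to fluid
queues. For irreducible QBDs it gives bounds for all the factors of the
canonical factorization. It also gives a weighted rounding error bound for
subtraction-free cyclic reduction which is linear in the number of steps and
contains no condition number.
\end{abstract}

\noindent{\bf Keywords:} Quasi-Birth-and-Death processes, Conditioning,
Canonical factorizations, Cyclic reduction, Stochastic matrices

\noindent{\bf AMS Subject Classification:} 15A24, 15B51, 47A68, 60J22, 65G50.

\section{Introduction}
The numerical treatment of a Quasi-Birth-and-Death (QBD) process rests on the
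minimal nonnegative solution $G$ of
\begin{equation}\label{eq:qme}
A_{-1}+(A_0-I)X+A_1X^2=0,
\end{equation}
where the $n\times n$ matrices $A_{-1},A_0,A_1$ are nonnegative and their sum
$A$ is stochastic and irreducible \cite{blm:book,lr99}. The matrix $G$ appears
in the weak canonical factorization
$\varphi(z)=(I-zR)K(I-z^{-1}G)$ of $\varphi(z)=z^{-1}A_{-1}+A_0-I+zA_1$, which
separates the inner roots of $\det\varphi(z)$ from the outer ones. For general
coefficients, such a separation is ill conditioned when the two groups of
roots approach each other. In a null recurrent QBD they meet at $z=1$.

The shift technique of He, Meini and Rhee \cite{hmr01} moves the root $z=1$
away from the unit circle. Bini, Latouche and Meini \cite{blm:shift} describe
the canonical factorizations obtained after one or two shifts, and they observe
that shifting removes the ill conditioning of a null recurrent problem. This
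is true of each single problem, but it is not true uniformly. If the phase
process is nearly decomposable, or if the QBD is nearly periodic, further
roots may lie arbitrarily close to both sides of the unit circle, and the
shifted equation is again nearly singular. One is led to ask how accurately
the data of a QBD determine $G$ when nothing is known about the roots.

For finite chains the corresponding question has a classical answer, due to
O'Cinneide \cite{oc93}: relative perturbations of size $\varepsilon$ in the
off-diagonal entries of an irreducible stochastic matrix change its stationary
vector by a relative amount $O(n\varepsilon)$, whatever the spectrum. We refer
to \cite{axy02,inp26} for the algorithms built on this kind of result. For
QBDs and for the related M-matrix Riccati equations, the bounds that we know
involve quantities which depend on the problem. Guo and Higham \cite{gh07}
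prove that a critical Riccati equation has a linear, rather than square root,
response to perturbations that keep the M-matrix singular. Their constant and
their neighborhood depend on the equation. The entrywise theory of Xue, Xu and
Li \cite{xxl12} has problem-dependent factors as well, and the analysis in
\cite{bmm20} assumes a negative drift in every phase. Nguyen and Poloni
\cite{np15,np16} bound the rounding errors of doubling and of cyclic reduction.
They exclude null recurrence, and the bound in \cite{np15} contains the
reciprocal of a spectral gap.

In this paper we prove a bound in which only the dimension appears. Let $p^T$
be the stationary vector of $A$, let $\one$ be the vector of ones, and let
$|\cdot|$ act entrywise. Multiply each transition probability, apart from
those on the diagonal of $A_0$, by a factor in
$[e^{-\varepsilon},e^{\varepsilon}]$, and adjust that diagonal to restore the
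row sums. If $A_{-1}+A_1\ne0$, the new solution $\wt G$ satisfies
\begin{equation}\label{eq:intro}
\frac{p^TA_1\,|\wt G-G|\,\one}{p^T(A_{-1}+A_1)\one}
\le 100\,n^2(n+1)^2\,\varepsilon .
\end{equation}
This holds for every $\varepsilon$, and the perturbation may turn a recurrent
process into a transient one. In particular, if a fraction $q_i>0$ of all the
level changes are upward moves into phase $i$, then row $i$ of $G$ changes by
$O(n^4\varepsilon/q_i)$ in the $1$-norm. So a row can be very sensitive only if
busy periods rarely start in its phase.

The weights in \eqref{eq:intro} cannot be dropped: we show that the order
$1/q_i$ is attained with two phases. The estimate concerns absolute errors,
and it says nothing about rows of weight zero, which do not enter
$K=A_0-I+A_1G$. We show that the constant must grow at least linearly with $n$;
we do not claim that the exponent $4$ is optimal.

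We prove \eqref{eq:intro} for M/G/1-type chains with bounded jumps, with a
constant that does not depend on the jump sizes. We deduce weighted bounds for
$K$, for $R$, and for the Riccati equation of a fluid queue. We then analyze
subtraction-free cyclic reduction, with $G$ accumulated as in logarithmic
reduction. For every QBD which is irreducible on the doubly infinite strip,
the weighted error after $k$ steps exceeds the error of exact arithmetic by at
most $O(n^7ku)$. Here $u$ is the unit roundoff, $kn^4u$ is assumed small, and
underflow and overflow are excluded.

The proof uses a device similar to the shift. The factor $I-G^m$ cancels the
singularities of the resolvent of $G$ at all the $m$th roots of unity. We show
that at each point of the unit circle some $m\le 2n+1$ reduces the resolvent of
any substochastic matrix to size $O(n^2)$. A conservation law then shows that
the residual of a relative perturbation can be divided by $I-G^m$, for every
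$m$, with a uniform bound.

Section \ref{sec:prel} contains the notation and the basic tools, and Section
\ref{sec:powers} the estimates for substochastic matrices. The perturbation
bounds are proved in Section \ref{sec:cond} and applied to cyclic reduction in
Section \ref{sec:cr}. One geometric estimate is proved in the Appendix.

\section{Preliminaries}\label{sec:prel}
Here we define the perturbations under study and collect the tools needed
later. Standard facts on first passage matrices can be found in
\cite{blm:book,lr99}. Inequalities between matrices are entrywise. For a row
vector, $\|y^T\|_1=\sum_i|y_i|$, so that
$\|y^TX\|_1\le\|y^T\|_1\|X\|_\infty$.

\subsection{Models and relative perturbations}
A \emph{model} is a list $\B=(B_{-1},B_0,\ldots,B_D)$, $D\ge1$, of real
$n\times n$ matrices $B_d=(b_d(i,j))$. Its \emph{rates} are all the entries
except the diagonal entries of $B_0$. The following is assumed throughout.

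\begin{assumption}\label{a:one}
The rates are nonnegative, $B_d\ne0$ for some $d\ne0$, and $B=\sum_dB_d$ is
irreducible with $B\one=0$. For $n=1$ irreducibility imposes no condition.
\end{assumption}

The associated Markov process moves from level $\ell$ and phase $i$ to level
$\ell+d$ and phase $j$ at rate $b_d(i,j)$. It is a QBD if $D=1$. Discrete time
is included by taking $B_0=A_0-I$ and $B_d=A_d$ for $d\ne0$. We denote by $G$
the minimal nonnegative solution of
\[
\sum_{d=-1}^DB_dX^{d+1}=0 .
\]
Its entry $(i,j)$ is the probability that, starting from $(1,i)$, the process
reaches level $0$ and does so in phase $j$. Hence $G$ is substochastic, by
which we mean $G\ge0$ and $G\one\le\one$.

Let $p>0$ satisfy $p^TB=0$, with any normalization, and set
\[
w_j^T=p^T\sum_{d=j}^DB_d\quad(1\le j\le D),\qquad
\beta=p^TB_{-1}\one+\sum_{j=1}^Dw_j^T\one>0 .
\]
Thus $w_j$ is the stationary flow into level $j$ from the levels $\ell\le0$, and
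$\beta$ is the total flow across a cut between two adjacent levels. For a QBD
we write $w=w_1$ and use the seminorm
\[
\|X\|_w=\beta^{-1}w^T|X|\one .
\]

For two models of the same size, $\dist(\B,\wt\B)$ is the least $\varepsilon$
such that $e^{-\varepsilon}b\le\wt b\le e^\varepsilon b$ for all pairs of
corresponding rates. A tilde marks the quantities associated with $\wt\B$. We
need the following form of the result of \cite{oc93}.

\begin{theorem}\label{thm:tree}
If $\dist(\B,\wt\B)\le\varepsilon$, then $\wt p$ can be scaled so that
$e^{-(n-1)\varepsilon}p\le\wt p\le e^{(n-1)\varepsilon}p$. With this scaling,
\[
e^{-n\varepsilon}w_j\le\wt w_j\le e^{n\varepsilon}w_j,\qquad
\wt\beta\le e^{n\varepsilon}\beta .
\]
\end{theorem}
\begin{proof}
By the Markov chain tree theorem, up to a common factor each $p_i$ is a sum of
products of $n-1$ off-diagonal entries of $B$. Use the same factor for $\wt p$.
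The entries of $w_j$, and $\beta$, are sums of products of an entry of $p$ and
a rate.
\end{proof}

We join $\B$ to $\wt\B$ by the path $\B(t)$, $0\le t\le1$, whose nonzero rates
are $b(t)=b^{1-t}\,\wt b^{\,t}$. With a dot denoting $d/dt$, we have
\begin{equation}\label{eq:path}
|\dot b(t)|\le\varepsilon b(t),\qquad \sum_d\dot B_d(t)\one=0,\qquad
\dist(\B,\B(t))\le\varepsilon .
\end{equation}

\subsection{A conservation law}
For a sequence $f=(f_\ell)_{\ell\ge0}$ of real vectors and for $\ell\ge1$, set
$(\LL f)_\ell=\sum_dB_df_{\ell+d}$. Since $B\one=0$,
\begin{equation}\label{eq:L}
(\LL f)_\ell(i)=\sum_{d,j}b_d(i,j)\bigl(f_{\ell+d}(j)-f_\ell(i)\bigr),
\end{equation}
and only rates contribute to this sum. The \emph{local variation} of $f$ is
\[
(Vf)_\ell(i)=\sum_{d,j}b_d(i,j)\bigl|f_{\ell+d}(j)-f_\ell(i)\bigr| .
\]
Along the path $\B(t)$, it follows from \eqref{eq:path} that
\begin{equation}\label{eq:dot}
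\Bigl|\sum_d\dot B_df_{\ell+d}\Bigr|\le\varepsilon\,(Vf)_\ell .
\end{equation}
If $\psi$ is a convex function with subgradient $\psi'$, then \eqref{eq:L} gives
the discrete form of Kato's inequality:
\begin{equation}\label{eq:convex}
(\LL\psi(f))_\ell(i)\ge\psi'(f_\ell(i))\,(\LL f)_\ell(i).
\end{equation}

For $\ell\ge0$ define the flux
\[
J_\ell(f)=\sum_{j=1}^Dw_j^Tf_{\ell+j}-p^TB_{-1}f_\ell .
\]
The absolute values of its coefficients add up to $\beta$. By telescoping,
$J_\ell(f)-J_{\ell-1}(f)=\sum_dp^TB_d(f_{\ell+d}-f_\ell)$. As $p^TB=0$, we
obtain the conservation law
\begin{equation}\label{eq:flux}
p^T(\LL f)_\ell=J_\ell(f)-J_{\ell-1}(f).
\end{equation}

\begin{theorem}\label{thm:kato}
Let $\sigma\ge0$, $f_0=0$ and $(\LL f)_\ell=\sigma f_\ell-g_\ell$ for
$1\le\ell\le N$. Then
\[
\sum_{j=1}^Dw_j^T|f_j|\le J_N(|f|)+\sum_{\ell=1}^Np^T|g_\ell| .
\]
\end{theorem}
\begin{proof}
By \eqref{eq:convex}, $(\LL|f|)_\ell\ge\sigma|f_\ell|-|g_\ell|\ge-|g_\ell|$.
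Multiply by $p^T$, sum over $\ell$ and use \eqref{eq:flux}. The left-hand side
of the claim is $J_0(|f|)$.
\end{proof}

\subsection{Rational functions}
We use two known inequalities. The first is Hardy's inequality
\cite[Chapter 3]{duren}, applied to a derivative: if
$r(z)=\sum_{k\ge1}r_kz^k$ is analytic on the closed unit disk, then
\begin{equation}\label{eq:hardy}
\sum_{k\ge1}|r_k|\le\frac12\int_0^{2\pi}|r'(e^{\ii t})|\,dt .
\end{equation}
The second is the Bernstein inequality for rational functions \cite{be96}: if
$r(z)=q(z)/\prod_{j=1}^n(1-\lambda_jz)$, where $q$ is a polynomial of degree at
most $n$ and $|\lambda_j|<1$, then for $|z|=1$
\begin{equation}\label{eq:bern}
|r'(z)|\le\omega(z)\max_{|\zeta|=1}|r(\zeta)|,\qquad
\omega(z)=\sum_{j=1}^n\frac{1-|\lambda_j|^2}{|1-\lambda_jz|^2}.
\end{equation}
Zero values of $\lambda_j$ are allowed by continuity. Since $\omega$ is a sum of
$n$ Poisson kernels, $\int_0^{2\pi}\omega(e^{\ii t})\,dt=2\pi n$.

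\section{Powers of substochastic matrices}\label{sec:powers}
The eigenvalues of $n\times n$ stochastic matrices can approach the unit circle
only at roots of unity of order at most $n$. This is part of the theory of
Dmitriev and Dynkin \cite{dd46} and Karpelevich \cite{kar51}. Since $G$ may be
far from normal, we need a quantitative version for approximate eigenvectors.

\begin{theorem}\label{thm:res}
Let $|z|=1$, and let $m\in\{1,\ldots,2n+1\}$ minimize $|z^m-1|$. For every
$n\times n$ substochastic matrix $G$ and every $x\in\mathbb C^n$:
\begin{enumerate}
\item $|z^m-1|\,\|x\|_\infty\le\frac{29}2(n+1)^2\,\|(zI-G)x\|_\infty$;
\item $\|(I-G^m)x\|_\infty\le\frac{31}2(n+1)^2\,\|(zI-G)x\|_\infty$.
\end{enumerate}
\end{theorem}
\begin{proof}
Part 1 is proved in the Appendix. For part 2, write
\[
(I-G^m)x=(1-z^m)x+\sum_{j=0}^{m-1}z^jG^{m-1-j}(zI-G)x,
\]
and use part 1 together with $\|G\|_\infty\le1$ and $m\le(n+1)^2$.
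\end{proof}

The next result bounds the sum of the norms of the vectors $y^TG^k$ by the
norms of their sums along a few arithmetic progressions. The passage from a
bound on the unit circle to an $\ell^1$ bound, at the cost of a factor of order
$n$, is a vector version of an estimate of Boyd and Doyle \cite{bd87}.

\begin{theorem}\label{thm:sum}
Let $G\ge0$ be $n\times n$ with $\|G\|_\infty<1$, and let $y\in\mathbb R^n$. Then
\[
\sum_{k=0}^\infty\|y^TG^k\|_1\le49\,n(n+1)^2
\max_{1\le m\le2n+1}\|y^T(I-G^m)^{-1}\|_1 .
\]
\end{theorem}
\begin{proof}
Call the maximum $\gamma$, set $\Gamma=\frac{31}2(n+1)^2\gamma$, and let
\[
F(z)=zy^T(I-zG)^{-1}=\sum_{k\ge0}z^{k+1}y^TG^k .
\]
For $|z|=1$, choose $m$ as in Theorem \ref{thm:res} for the point $\bar z$. Then
\[
F(z)=y^T(I-G^m)^{-1}\cdot(I-G^m)(\bar zI-G)^{-1},
\]
so $\|F(z)\|_1\le\Gamma$. For $x\in\mathbb C^n$ with $\|x\|_\infty\le1$, the scalar
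function $F(z)x$ has the form required in \eqref{eq:bern}, where the
$\lambda_j$ are the eigenvalues of $G$. Hence $|F'(z)x|\le\omega(z)\Gamma$. Since
$\omega$ does not depend on $x$, we get $\|F'(z)\|_1\le\omega(z)\Gamma$ for
$|z|=1$. Apply \eqref{eq:hardy} to each entry of $F$ and add:
\[
\sum_{k\ge0}\|y^TG^k\|_1\le\frac12\int_0^{2\pi}\|F'(e^{\ii t})\|_1\,dt
\le\pi n\Gamma .
\]
Finally, $31\pi/2<49$.
\end{proof}

\section{Conditioning}\label{sec:cond}
We first prove the bound for $G$, then derive its consequences for canonical
factorizations and Riccati equations, and finally discuss its sharpness. From
now on
\[
c_n=100\,n^2(n+1)^2 .
\]

\subsection{The matrix $G$}
The following estimate will control the right-hand side of Theorem
\ref{thm:sum}. It allows for a killing rate $\sigma$, which we use to stay away
from null recurrence.

\begin{theorem}\label{thm:var}
Let $\sigma\ge0$, and let $X$ be a substochastic matrix such that
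$\sum_dB_dX^{d+1}=\sigma X$. Let $x\in\mathbb R^n$ and $f_\ell=X^\ell x$. Then,
for every phase $i$ and every $m\ge1$,
\[
p_i\,(Vf)_1(i)\le2\beta\,\|(I-X^m)x\|_\infty .
\]
\end{theorem}
\begin{proof}
We have $(\LL f)_\ell=\sigma f_\ell$ for $\ell\ge1$. Replacing $x$ with $-x$ if
necessary, we may assume that $c=f_1(i)\ge0$. Let $\psi(t)=\max(t-c,0)$, and
take $\psi'(t)=1$ for $t>c$ and $\psi'(t)=0$ otherwise. Then $t\psi'(t)\ge0$ for
all $t$, so \eqref{eq:convex} shows that every entry of $\LL\psi(f)$ is
nonnegative. Since $\max(a,0)=(|a|+a)/2$, at level $1$ and phase $i$ we have
\[
(\LL\psi(f))_1(i)=\tfrac12\bigl((Vf)_1(i)+\sigma c\bigr)\ge\tfrac12(Vf)_1(i).
\]
Therefore, by \eqref{eq:flux},
\[
\tfrac12p_i(Vf)_1(i)\le\sum_{\ell=1}^mp^T(\LL\psi(f))_\ell
=J_m(\psi(f))-J_0(\psi(f)).
\]
As $\psi$ is $1$-Lipschitz, the right-hand side is at most
$\beta\max_{0\le j\le D}\|f_{m+j}-f_j\|_\infty$. The claim follows from
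$f_j-f_{m+j}=X^j(I-X^m)x$ and $\|X\|_\infty\le1$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $\B$ and $\wt\B$ satisfy Assumption \ref{a:one}, with
$\dist(\B,\wt\B)\le\varepsilon$. Then
\begin{equation}\label{eq:main}
\sum_{j=1}^Dw_j^T\,|\wt G^{\,j}-G^j|\,\one\le c_n\,\beta\,\varepsilon .
\end{equation}
In particular, for a QBD we have $\|\wt G-G\|_w\le c_n\varepsilon$.
\end{theorem}
\begin{proof}
The left-hand side of \eqref{eq:main} is at most $2\beta$. We may thus assume
that $\varepsilon\le2/c_n$, which implies $2n\varepsilon\le1/100$.

\emph{Step 1: discounting.} Choose $\nu$ larger than the absolute value of every
diagonal entry of $B_0(t)$, $0\le t\le1$. Consider the discrete time chain with
blocks $A_0=I+B_0(t)/\nu$ and $A_d=B_d(t)/\nu$ for $d\ne0$. Let $F_s(t)$ be the
matrix of the probabilities that, starting from level $1$, it first reaches
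level $0$ at step $s$. For $0<\theta<1$ put
\[
X(t)=\sum_{s\ge1}\theta^sF_s(t).
\]
Then $X\ge0$ and $\|X\|_\infty\le\theta$. As $\theta\uparrow1$, we have
$X(0)\to G$ and $X(1)\to\wt G$. Conditioning on the first step gives
$X=\theta\sum_dA_dX^{d+1}$, that is,
\begin{equation}\label{eq:disc}
\sum_dB_dX^{d+1}=\sigma X,\qquad\sigma=\nu(\theta^{-1}-1).
\end{equation}
The matrix $F_s$ is a block of a product of $s$ infinite substochastic
matrices, and the derivative of each factor has infinity norm at most
$\sum_d\|\dot A_d\|_\infty$. Hence
$\|\dot F_s\|_\infty\le s\sum_d\|\dot A_d\|_\infty$, and $X(t)$ is continuously
differentiable.

In the next two steps $t$ is fixed, and $p,w_j,\beta,\LL,V,J$ refer to $\B(t)$.

\emph{Step 2: the residual.} Let $E=\sum_d\dot B_dX^{d+1}$, and let $y_i^T$ be
row $i$ of $E$ multiplied by $p_i$. For $x\in\mathbb R^n$ and $f_\ell=X^\ell x$,
inequality \eqref{eq:dot} and Theorem \ref{thm:var} give
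\[
|y_i^Tx|\le\varepsilon\,p_i(Vf)_1(i)\le2\varepsilon\beta\,\|(I-X^m)x\|_\infty .
\]
Thus $\|y_i^T(I-X^m)^{-1}\|_1\le2\varepsilon\beta$ for every $m\ge1$. Applying
Theorem \ref{thm:sum} and summing over $i$, we find that
\begin{equation}\label{eq:resid}
\sum_{k\ge0}p^T|EX^k|\one\le98\,n^2(n+1)^2\varepsilon\beta .
\end{equation}

\emph{Step 3: the derivative.} Let $Y_\ell=\frac d{dt}(X^\ell)$. Then $Y_0=0$ and
$\|Y_\ell\|_\infty\le\ell\theta^{\ell-1}\|\dot X\|_\infty\to0$. Multiply
\eqref{eq:disc} on the right by $X^{\ell-1}$ and differentiate:
\[
\sum_dB_dY_{\ell+d}=\sigma Y_\ell-EX^{\ell-1},\qquad\ell\ge1 .
\]
Apply Theorem \ref{thm:kato} to each column and let $N\to\infty$, so that the
term $J_N$ vanishes. Adding over the columns and using \eqref{eq:resid} yields
\begin{equation}\label{eq:deriv}
\sum_{j=1}^Dw_j(t)^T|Y_j(t)|\one\le98\,n^2(n+1)^2\varepsilon\,\beta(t).
\end{equation}

\emph{Step 4: integration.} By Theorem \ref{thm:tree} we may scale $p(t)$ so
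that $w_j(0)\le e^{n\varepsilon}w_j(t)$ and
$\beta(t)\le e^{n\varepsilon}\beta(0)$. Integrating \eqref{eq:deriv}, we obtain
\[
\sum_{j=1}^Dw_j(0)^T|X(1)^j-X(0)^j|\one
\le98\,e^{2n\varepsilon}n^2(n+1)^2\varepsilon\,\beta(0).
\]
Since $98e^{1/100}<100$, the limit $\theta\uparrow1$ gives \eqref{eq:main}.
\end{proof}

For a QBD with $w>0$, the theorem gives the unweighted bound
\begin{equation}\label{eq:inf}
\|\wt G-G\|_\infty\le\frac{\beta}{\min_iw(i)}\,c_n\varepsilon .
\end{equation}
For instance, suppose that $A$ in \eqref{eq:qme} is doubly stochastic and that
the column sums of $A_1$ are at least $a>0$. Then
$\|\wt G-G\|_\infty\le nc_n\varepsilon/a$, however weakly the phases are coupled
and however small the drift is.

\subsection{Canonical factorizations}
In this subsection and in Section \ref{sec:cr} we add the following condition,
which also holds in the setting of \cite{blm:shift}. It depends only on which
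rates are nonzero, so relative perturbations preserve it.

\begin{assumption}\label{a:two}
The model is a QBD, and the process on $\mathbb Z\times\{1,\ldots,n\}$ is
irreducible.
\end{assumption}

Let $R$ be the minimal nonnegative solution of $X^2B_{-1}+XB_0+B_1=0$, and let
$K=B_0+B_1G$. Then
\[
\varphi(z)=z^{-1}B_{-1}+B_0+zB_1=(I-zR)K(I-z^{-1}G).
\]
Put $\alpha=\sum_ip_i|b_0(i,i)|$, so that $\beta\le\alpha$. In discrete time, with
$p^T\one=1$, we have $\alpha\le1$.

\begin{theorem}\label{thm:fact}
Under Assumptions \ref{a:one} and \ref{a:two}, if
$\dist(\B,\wt\B)\le\varepsilon\le1/(2n)$, then
\[
p^T|\wt K-K|\one\le(c_n+4)\,\alpha\,\varepsilon,\qquad
p^T|\wt R-R|B_{-1}\one\le2nc_n\,\beta\,\varepsilon .
\]
\end{theorem}
\begin{proof}
Write $\wt K-K=(\wt B_0-B_0)+(\wt B_1-B_1)\wt G+B_1(\wt G-G)$. The first two
terms contribute at most $2\alpha(e^\varepsilon-1)\le4\alpha\varepsilon$, and the
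last one at most $c_n\beta\varepsilon$.

For $R$ we reverse time. Let $P=\diag(p)$ and $B_d^*=P^{-1}B_{-d}^TP$. The model
$\B^*$ has the same $p$ and $\beta$ as $\B$. Its weights are
$w^*(j)=p_j(B_{-1}\one)_j$, and transposing the equation for $R$ shows that
$G^*=P^{-1}R^TP$. By Theorem \ref{thm:tree},
$\dist(\B^*,\wt\B^*)\le(2n-1)\varepsilon$, and the numbers
$\rho_{ij}=p_i\wt p_j/(\wt p_ip_j)$ satisfy
$|\rho_{ij}-1|\le e^{2n\varepsilon}-1\le4n\varepsilon$. Hence, by Theorem
\ref{thm:main},
\[
p^T|\wt R-R|B_{-1}\one=\sum_{i,j}w^*(j)\,|\rho_{ij}\wt G^*_{ji}-G^*_{ji}|
\le\bigl((2n-1)c_n+4n\bigr)\beta\varepsilon ,
\]
and $4n\le c_n$.
\end{proof}

Exchanging $B_{-1}$ and $B_1$ gives the corresponding bounds for the factors of
$\varphi(z^{-1})$. The right, left and double shifts all leave the factor $K$ of
$\varphi(z)$ unchanged \cite{blm:shift}, so the bound for $K$ holds for the
shifted factorizations too. However, our bounds cannot be obtained from the
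usual condition number of the shifted equation.

\begin{example}
Let $B_{-1}=B_1=I$ and
$B_0=-2I+\eta\left[\begin{smallmatrix}-1&1\\1&-1\end{smallmatrix}\right]$ with
$\eta>0$. The roots are $\lambda,1,1,\lambda^{-1}$, where
$\lambda+\lambda^{-1}=2+2\eta$ and $\lambda<1$. After the double shift of
\cite{blm:shift}, the new factors $G_s$ and $R_s$ have eigenvalues $0$ and
$\lambda$. The derivative of the shifted equation at $G_s$ is the map
$X\mapsto KX-R_sKXG_s$. Its inverse is unbounded as $\eta\to0$, because $K\to-I$
and the map $Y\mapsto Y-R_sYG_s$ has the eigenvalue $1-\lambda^2\to0$. Yet
\eqref{eq:inf} gives $\|\wt G-G\|_\infty\le4c_2\varepsilon$ for every $\eta$.
\end{example}

\subsection{Riccati equations}
Let $T=\left[\begin{smallmatrix}T_{++}&T_{+-}\\T_{-+}&T_{--}\end{smallmatrix}\right]$
be an irreducible $n\times n$ generator with nonempty square diagonal blocks,
and let $(p_+^T,p_-^T)$ be its stationary probability vector. The first return
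matrix $\Psi$ of the fluid queue with unit speeds is the minimal nonnegative
solution of
\begin{equation}\label{eq:nare}
T_{+-}+T_{++}X+XT_{--}+XT_{-+}X=0 .
\end{equation}
Other nonzero speeds reduce to this case by scaling the rows of $T$.

\begin{theorem}
If $\wt T$ is a generator with
$e^{-\varepsilon}T_{ij}\le\wt T_{ij}\le e^\varepsilon T_{ij}$ for $i\ne j$, then
\[
p_+^T|\wt\Psi-\Psi|\one\le c_n\varepsilon .
\]
\end{theorem}
\begin{proof}
We use Ramaswami's reduction to a QBD \cite{ram99}. For large $\mu$ let
\[
B_{-1}=\begin{bmatrix}0&T_{+-}\\0&\mu I+T_{--}\end{bmatrix},\quad
B_0=\begin{bmatrix}T_{++}-\mu I&0\\T_{-+}&-\mu I\end{bmatrix},\quad
B_1=\begin{bmatrix}\mu I&0\\0&0\end{bmatrix}.
\]
This is a model with $B=T$. The first block column of $G$ vanishes, as that of
$B_{-1}$ does. A matrix
$\left[\begin{smallmatrix}0&X\\0&Y\end{smallmatrix}\right]$ solves the quadratic
equation if and only if $Y=I+\mu^{-1}(T_{--}+T_{-+}X)$ and $X$ solves
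\eqref{eq:nare}. By minimality, the upper right block of $G$ is $\Psi$. For large
$\mu$ we have $\dist(\B,\wt\B)\le\varepsilon$. Moreover, $w^T=\mu(p_+^T,0)$ and
$\beta=\mu+O(1)$. Divide \eqref{eq:main} by $\mu$ and let $\mu\to\infty$.
\end{proof}

\subsection{The role of the weights and of the dimension}
Neither the weights nor the dependence on $n$ can be removed from Theorem
\ref{thm:main}.

\begin{example}
Let $n=2$, $0<\eta<1$, $B_1=I$, $B_{-1}=\diag(0,a)$, $b_0(1,2)=\eta$ and
$b_0(2,1)=\eta^2$. Then $p^T=w^T=(\eta,1)$, and the first column of $G$ is zero.
For $a=1+\eta$ the QBD is null recurrent, so $G_{12}=1$. For $0<a<1+\eta$ it is
transient. Writing $G_{22}=1-s$ with $s>0$, the matrix equation becomes
\[
G_{12}=\frac{\eta(1-s)}{\eta+s},\qquad
a=(1-s)\Bigl(1+\frac{\eta^2}{\eta+s}\Bigr).
\]
The last expression is strictly decreasing in $s\in[0,1]$. Hence replacing
$a=1+\eta$ with $\wt a=(1-\eta)(1+\eta/2)$ gives $s=\eta$ and
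$\wt G_{12}=(1-\eta)/2$. As $\eta\to0$, a perturbation of size
$\varepsilon\sim3\eta/2$ changes the first row of $G$ by more than $1/2$. The
weight of that row is $w(1)/\beta\sim\eta/2$, so the change is asymptotic to
$\frac16\varepsilon\beta/w(1)$. Thus the dependence on the weight in
\eqref{eq:inf} has the right order.
\end{example}

\begin{example}
Take the phases $0,\ldots,2r$, with $r\ge1$ and $n=2r+1$. Let $b_0(i,i\pm1)=1$ for
$0<i<2r$, let $b_{-1}(i,i)=b_1(i,r)=1$ for $i\in\{0,2r\}$, and let all other
rates be zero. Row $r$ has weight $1/2$ and the other rows have weight zero.
Replace $b_0(i,i\pm1)$ with $e^{\pm\varepsilon}$. In both models the successive
levels form a symmetric random walk. Starting from $(1,r)$, the phase at the
first visit to level $0$ is the outcome of an independent gambler's ruin started
at $r$. Hence $G_{r,2r}=1/2$, $\wt G_{r,2r}=(1+e^{-2r\varepsilon})^{-1}$, and
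$\|\wt G-G\|_w=\frac12\tanh(r\varepsilon)$. So for odd $n$ the constant in
\eqref{eq:main} cannot be smaller than $(n-1)/4$.
\end{example}

\section{Cyclic reduction}\label{sec:cr}
We now bound the effect of rounding errors on the computation of $G$.
Assumptions \ref{a:one} and \ref{a:two} hold throughout this section.

\subsection{Finite strips}
For $N\ge1$ and $0\le\ell\le N$, let $h_\ell(i)$ be the probability of reaching
level $N$ before level $0$, starting from $(\ell,i)$. Then $h$ is the unique
solution of $(\LL h)_\ell=0$, $0<\ell<N$, with $h_0=0$ and $h_N=\one$. Define
\[
\tau_N(\B,p)=w^Th_1 ,
\]
the stationary rate of upward crossings of a strip of height $N$. Its
sensitivity is bounded independently of $N$.

\begin{theorem}\label{thm:strip}
If $\dist(\B,\wt\B)\le\varepsilon$ and $\wt p$ is scaled as in Theorem
\ref{thm:tree}, then for every $N\ge1$
\[
|\tau_N(\wt\B,\wt p)-\tau_N(\B,p)|\le3n\varepsilon\,e^{2n\varepsilon}\beta .
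\]
\end{theorem}
\begin{proof}
We have $|\wt w-w|^T\one\le n\varepsilon e^{n\varepsilon}\beta$, so it suffices to
prove that
\begin{equation}\label{eq:h}
w^T|\wt h_1-h_1|\le2n\varepsilon\,e^{2n\varepsilon}\beta .
\end{equation}
This is trivial for $N=1$, so let $N\ge2$. Fix a phase $i$ and set
$a_\ell=h_\ell(i)$. Translating trajectories by one level shows that $a_\ell$ is
nondecreasing in $\ell$. For $a\in[0,1]$ let $\phi_\ell(a)=J_\ell(|h-a\one|)$. This
function is $\beta$-Lipschitz and takes values in
$[-p^TB_{-1}\one,\,w^T\one]$, an interval of length $\beta$. By
\eqref{eq:convex} we have $(\LL|h-a_\ell\one|)_\ell\ge0$ for $0<\ell<N$, and entry
$i$ of this vector is $(Vh)_\ell(i)$. Hence \eqref{eq:flux} gives
$p_i(Vh)_\ell(i)\le\phi_\ell(a_\ell)-\phi_{\ell-1}(a_\ell)$, and
\[
\sum_{\ell=1}^{N-1}p_i(Vh)_\ell(i)\le\phi_{N-1}(a_{N-1})-\phi_0(a_1)
+\sum_{\ell=1}^{N-2}\bigl(\phi_\ell(a_\ell)-\phi_\ell(a_{\ell+1})\bigr)\le2\beta .
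\]

Along the path $\B(t)$ we have $\dot h_0=\dot h_N=0$ and
$(\LL\dot h)_\ell=-\sum_d\dot B_dh_{\ell+d}$. Moreover, $J_{N-1}(|\dot h|)\le0$.
Theorem \ref{thm:kato}, inequality \eqref{eq:dot} and the estimate above give
$w(t)^T|\dot h_1|\le2n\varepsilon\beta(t)$. Integrating as in Step 4 of the proof
of Theorem \ref{thm:main} yields \eqref{eq:h}.
\end{proof}

\subsection{Rounding errors}
The matrix $-B_0$ is a nonsingular M-matrix, and the matrices
\[
L=-B_0^{-1}B_{-1},\qquad H=-B_0^{-1}B_1
\]
are nonnegative, with $(L+H)\one=\one$ and $G=L+HG^2$. One step of cyclic
reduction \cite{blm:book} replaces $\B$ with
\[
\CR\B=(B_{-1}L,\ B_0+B_{-1}H+B_1L,\ B_1H).
\]
This is the process observed on the even levels. It therefore satisfies
Assumptions \ref{a:one} and \ref{a:two}, and its first passage matrix is $G^2$.
Since $p^T(B_{-1}+B_1)=-p^TB_0$, it has the same vector $p$. Its weight vector is
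$w^TH$, its total flow is at most $\beta$, and
\begin{equation}\label{eq:tau}
\tau_{2N}(\B,p)=\tau_N(\CR\B,p).
\end{equation}

Given models $\B^{(0)}=\B,\B^{(1)},\ldots,\B^{(k)}$, let $L_j$ and $H_j$ be the
matrices $L$ and $H$ of $\B^{(j)}$, and set
\[
P_0=I,\qquad P_{j+1}=P_jH_j,\qquad S=\sum_{j=0}^{k-1}P_jL_j .
\]
In exact arithmetic $\B^{(j+1)}=\CR\B^{(j)}$, and we denote the resulting sum by
$G_k$. It is the approximation of logarithmic reduction \cite{lr99}: it
collects the passages from level $1$ to level $0$ which avoid level $2^k$. In
particular, $G_k\uparrow G$. We call $\overline G_k$ the output of a
\emph{$\delta$-accurate run} if
\[
\dist(\CR\B^{(j)},\B^{(j+1)})\le\delta\quad(0\le j<k),\qquad
e^{-k\delta}S\le\overline G_k\le e^{k\delta}S .
\]

\begin{theorem}\label{thm:cr}
Under Assumptions \ref{a:one} and \ref{a:two}, if $k\ge1$ and $kn\delta\le1/10$,
then the output of every $\delta$-accurate run satisfies
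\[
\|\overline G_k-G\|_w\le\|G_k-G\|_w+3c_nk\delta .
\]
\end{theorem}
\begin{proof}
Put $\Theta=k\delta\beta e^{2kn\delta}$. A superscript $(j)$ marks the quantities
associated with $\B^{(j)}$. Take $p^{(0)}=p$, and scale $p^{(j+1)}$ by applying
Theorem \ref{thm:tree} to $\CR\B^{(j)}$ and $\B^{(j+1)}$. By induction,
\begin{equation}\label{eq:ind}
w^TP_j\le e^{jn\delta}(w^{(j)})^T,\qquad\beta^{(j)}\le e^{jn\delta}\beta .
\end{equation}
Let $\Delta_j=(G^{(j)})^2-G^{(j+1)}$. Theorem \ref{thm:main}, applied to the same
pair of models, gives $(w^{(j)})^TH_j|\Delta_j|\one\le c_n\delta\beta^{(j)}$.
Iterating the relation $G^{(j)}=L_j+H_j\Delta_j+H_jG^{(j+1)}$, we find that
\[
G-S=Z+P_kG^{(k)},\qquad Z=\sum_{j=0}^{k-1}P_jH_j\Delta_j ,
\]
and $w^T|Z|\one\le c_n\Theta$ by \eqref{eq:ind}. Since $P_kG^{(k)}\ge0$, we have
$|G-S|\le(G-S)+2|Z|$. Moreover, $S\one=\one-P_k\one$ and
$w^TG_k\one=w^T\one-\tau_{2^k}(\B,p)$. Therefore
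\begin{equation}\label{eq:split}
w^T|G-S|\one\le w^T(G-G_k)\one+w^TP_k\one-\tau_{2^k}(\B,p)+2c_n\Theta .
\end{equation}

Let $t_j=\tau_{2^{k-j}}(\B^{(j)},p^{(j)})$, so that $t_0=\tau_{2^k}(\B,p)$ and
$t_k=(w^{(k)})^T\one\le e^{kn\delta}\beta$. By \eqref{eq:tau} and Theorem
\ref{thm:strip},
\[
|t_{j+1}-t_j|\le3n\delta\,e^{(j+2)n\delta}\beta,\qquad0\le j<k,
\]
whence $t_k\le t_0+3n\Theta$. From \eqref{eq:ind} we get
$w^TP_k\one\le e^{kn\delta}t_k\le t_k+n\Theta$. Finally,
$w^T|\overline G_k-S|\one\le(e^{k\delta}-1)\beta\le\Theta$. Combining these bounds
with \eqref{eq:split} gives
\[
w^T|\overline G_k-G|\one\le w^T|G_k-G|\one+(2c_n+4n+1)\Theta ,
\]
and $(2c_n+4n+1)e^{1/5}\le3c_n$.
\end{proof}

The theorem applies to the subtraction-free implementation of cyclic reduction
\cite{np16}, in which only the rates are stored. The systems with matrix $-B_0$
are solved by the GTH-like algorithm, from the off-diagonal entries and the row
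sums $(B_{-1}+B_1)\one$. In the standard model of floating point arithmetic,
without underflow or overflow, this gives $L$ and $H$ with entrywise relative
error $O(n^3u)$; see \cite{axy02} and \cite[Theorem 2]{np16}. The new rates and
the sum $S$ involve only sums and products of nonnegative numbers. The run is
thus $\delta$-accurate with $\delta=O(n^3u)$. If $kn^4u$ is below a suitable
absolute constant, we obtain
\[
\|\overline G_k-G\|_w\le\|G_k-G\|_w+O(n^7ku),
\]
with an absolute implied constant. The drift and the roots near the unit circle
still determine how many steps are needed. They enter the rounding error term
only through that number.

\section*{Appendix}
We prove part 1 of Theorem \ref{thm:res}. As in \cite{dd46}, we study the convex
hull of the entries of $x$. The use of the Fej\'er kernel is a standard device
from the theory of power sums \cite[Chapter 5]{mont}.

Let $z=e^{\ii\theta}$, $M=2n+2$, $\varrho=\|(zI-G)x\|_\infty$ and
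$\eta=\min_{1\le k<M}|z^k-1|$. We may assume that $\eta>0$ and $x\ne0$.

\paragraph{The polygon}
Let $\Omega\subset\mathbb C$ be the convex hull of $0,x_1,\ldots,x_n$. It has at
most $n+1$ sides, where a segment counts as a polygon with two sides. Let $a_j$
be their lengths and $e^{\ii t_j}$ their outer normals. The perimeter
$\Lambda=\sum_ja_j$ is at least $2\|x\|_\infty$. The support function
\[
s(t)=\max_{v\in\Omega}\operatorname{Re}(e^{-\ii t}v)
\]
is continuous and satisfies $s''+s=0$ between consecutive points $t_j$, and $s'$
jumps by $a_j$ at $t_j$. Writing $\hat s(k)=\int_0^{2\pi}s(t)e^{-\ii kt}\,dt$ and
integrating by parts twice, we get
\begin{equation}\label{eq:mu}
\mu_k:=\sum_ja_je^{-\ii kt_j}=(1-k^2)\,\hat s(k).
\end{equation}

\paragraph{An upper bound for $\mu_k$}
Since $G$ is substochastic and $0\in\Omega$, each entry of $Gx$ lies in $\Omega$.
Hence each $zx_i$ is within distance $\varrho$ of $\Omega$, and by convexity so is
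every point of $z\Omega$. It follows that
\[
g(t)=\varrho+s(t)-s(t-\theta)\ge0 .
\]
The integral of $g$ over a period is $2\pi\varrho$, so $|\hat g(k)|\le2\pi\varrho$
for all $k$. For $k\ne0$ we have $\hat g(k)=(1-z^{-k})\hat s(k)$. By
\eqref{eq:mu},
\begin{equation}\label{eq:upper}
|\mu_k|\le\frac{2\pi\varrho\,k^2}{|z^k-1|},\qquad1\le k<M .
\end{equation}

\paragraph{A lower bound for $\mu_k$}
The Fej\'er kernel $\Phi(t)=\sum_{|k|<M}(1-|k|/M)e^{\ii kt}$ is nonnegative, and
$\Phi(0)=M$. Therefore
\[
\sum_{|k|<M}\Bigl(1-\frac{|k|}M\Bigr)|\mu_k|^2=\sum_{j,l}a_ja_l\Phi(t_j-t_l)
\ge M\sum_ja_j^2\ge\frac{M\Lambda^2}{n+1}=2\Lambda^2 .
\]
Since $\mu_0=\Lambda$ and $|\mu_{-k}|=|\mu_k|$, this means that
\begin{equation}\label{eq:lower}
\Lambda^2\le2\sum_{k=1}^{M-1}\Bigl(1-\frac kM\Bigr)|\mu_k|^2 .
\end{equation}

\paragraph{Comparison of the two bounds}
The points $1,z,\ldots,z^{M-1}$ are at mutual distance at least $\eta$. On either
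half circle from $1$ to $-1$, the $j$th of these points after $1$ is thus at arc
distance at least $j\eta$ from $1$, and at Euclidean distance at least
$2j\eta/\pi$. Hence
\[
\sum_{k=1}^{M-1}\frac1{|z^k-1|^2}\le2\sum_{j\ge1}\frac{\pi^2}{4j^2\eta^2}
=\frac{\pi^4}{12\eta^2}.
\]
Also $(1-k/M)k^4\le\frac{256}{3125}M^4$. Substituting \eqref{eq:upper} into
\eqref{eq:lower}, we conclude that
\[
\Lambda^2\eta^2\le\frac{512\,\pi^6}{9375}M^4\varrho^2
\le\Bigl(\frac{29}4\Bigr)^2M^4\varrho^2 .
\]
Thus $2\eta\|x\|_\infty\le\eta\Lambda\le29(n+1)^2\varrho$, as claimed.

\end{document}
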